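\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\kb}{\overline{k}}
\newcommand{\ve}{\varepsilon}
\newcommand{\proj}{\textup{proj}}

\begin{document}
\begin{frontmatter}
\title{Sharp error bounds for model predictive control using consensus-based optimization with finitely many agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

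\begin{abstract}
Consensus-based optimization can solve the sub-problems of model predictive control with agents that are projected onto a box of controls and reused at the next sampling time. Borghi and Herty proved that this strategy is accurate at all sampling times in the mean-field approximation, for one-step prediction and linear additive control. We analyze the same algorithm with $N$ agents and $\kb$ iterations per sampling time. The horizon is arbitrary, and the losses are smooth and bounded, grow quadratically, and vary by at most $\Delta$ per step. For convex losses in dimension $D$, suitable parameters give an expected error of order $\Delta/(\kb N^{1/D}\sqrt{\log N})$ at all times after a transient. This requires $\kb\gtrsim\log\log N$, and $N$ above a threshold that depends on $D$ and is polylogarithmic in $\kb/\Delta$. With a polynomial threshold, convexity is needed only within distance $O(\Delta)$ of the minimizer. A matching lower bound shows that no constant choice of noise and temperature does better in the worst case.
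\end{abstract}
\end{frontmatter}

\section{Introduction}

In Consensus-Based Optimization (CBO), introduced in \cite{PTTM}, a population of agents minimizes a function using only its values. Each agent is perturbed by noise and attracted to an average of the population, whose Gibbs weights, with inverse temperature $\alpha$, favor low values. Convergence is usually proved for the mean-field model, in which there are infinitely many agents \cite{CCTT,FKR}.

Model Predictive Control (MPC) generates one optimization problem per sampling time \cite{GP}. Borghi and Herty \cite{BH} solve all of them with a single CBO system, which performs $\kb$ projected iterations on each problem and then passes to the next one. Their main result \cite[Theorem 4.2]{BH} concerns the mean-field model with additive noise, prediction horizon one, linear additive control and a bounded state space. It states that every applied control is within $\ve$ of the optimal one if $\alpha\gtrsim\ve^{-2}\log(1/\ve)$ and $\kb\gtrsim\log(1/\ve)$. It leaves open how many agents are needed, and what is gained by reusing them.

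We answer both questions without changing the algorithm. We allow any horizon, and any dynamics for which the losses are smooth and grow quadratically around their minimizers. Let $D$ be the dimension of a sub-problem, $s$ the noise per iteration, and $\Delta$ the variation of the loss between sampling times, as defined in Assumption \ref{a:var}. For bounded convex losses, Theorem \ref{t:main} bounds the expected error, at all times after a transient, by a multiple of
\[
sN^{-1/D}+\sqrt{\log(\alpha s^2)/\alpha}\qquad\text{as soon as}\qquad s\,\kb\sqrt{\log N}\gtrsim\Delta .
\]
Here we need $\alpha s^2\gtrsim1$, $\kb\gtrsim\log\log N$ and $N\gtrsim1+\log^2(\kb/\Delta)$, and the constants depend on $D$. If $N\gtrsim(\kb/\Delta)^4$ and $\alpha s^2\gtrsim\log N$, the losses need to be convex only within distance $O(\Delta)$ of their minimizers. The transient may then be very long, unless the agents start near the first minimizer. Theorem \ref{t:lower} shows that both error terms (for $s\le1$) and the condition on $s$ are necessary, already in the setting of \cite{BH}. In the above range of $N$ and $\kb$, the best worst-case accuracy of the algorithm is therefore of order
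\[
\frac{\Delta}{\kb\,N^{1/D}\sqrt{\log N}}\,.
\]

For a fixed objective, finite-agent estimates for CBO and its variants are given on bounded time intervals in \cite{FKR,BRV,FHKM,Haug}, and for long times in \cite{GHKV,BDP}. The CBO controller of \cite{IHK} is analyzed in the mean-field limit, with finite populations, projection and warm starts listed as open. The closest results concern model predictive path integral control, which corresponds to agents without memory \cite{FHKM}. Fiedler and Borghi \cite[Corollary 7]{FB} treat one unconstrained, locally strongly convex and possibly non-smooth objective. To control $T$ iterations started at distance $r$, with failure probability $\delta$, they use of the order of $(T/\delta)(s/\ve)^De^{r^2/(2s^2)}$ samples. Lei, Ne\v{s}i\'c and Pu \cite{LNP} obtain finite-sample and closed-loop bounds with input constraints, for a prescribed sampling distribution. For smooth losses, Theorem \ref{t:main} has neither the factor $T$ nor the factor $e^{r^2/(2s^2)}$, allows constraints and changing losses, and is matched by a lower bound. The rate $N^{-1/D}$ is that of random search. Averaging can beat it at smooth interior minimizers \cite{MLCT,DPP}, and our lower bound shows that projected CBO loses this gain near the boundary. The speed $s\sqrt{\log N}$ is familiar from evolution strategies \cite{Beyer}, whose tracking behavior is described by scaling laws in \cite{AB}.

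Sections \ref{s:problem} and \ref{s:cbo} recall the control problem and the algorithm. Upper bounds are proved in Section \ref{s:analysis} and lower bounds in Section \ref{s:lower}. The last section lists what remains open.

\section{Problem settings}\label{s:problem}

Let the state $x_n\in\mathcal X$ evolve by
\begin{equation}\label{e:state}
x_{n+1}=\Phi(x_n,u_n),\qquad u_n\in\mathcal U=\{u\in\R^d: u_{\min}\le u\le u_{\max}\},
\end{equation}
where $\Phi$ is continuous and $u_{\min}<u_{\max}$ component-wise. For a prediction horizon $n_p\ge1$, a \emph{plan} is an element $v=(v^1,\dots,v^{n_p})$ of the box $\V=\mathcal U^{n_p}\subset\R^D$, where $D=dn_p$. We write $R$ for the diameter of $\V$ and $\proj$ for the Euclidean projection onto $\V$. The $n$-th sub-problem is
\begin{equation}\label{e:loss}
\min_{v\in\V}\ L_n(v):=\sum_{l=1}^{n_p}\Big(|\hat x_l-x^{\rm ref}_{n+l}|^2+\nu|v^l|^2\Big),\qquad \hat x_0=x_n,\quad \hat x_l=\Phi(\hat x_{l-1},v^l),
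\end{equation}
with a reference $x^{\rm ref}$ and a weight $\nu>0$. Exact MPC applies the first block $u_n^*$ of the minimizer $v_n^*$. As in \cite{BH}, errors are measured against the minimizer at the state actually reached. The form \eqref{e:loss} plays no role in Section \ref{s:analysis}, where $L_n(v)$ may be any measurable function of $(n,x_n,v)$ satisfying the assumptions.

\section{Consensus-based optimization for MPC}\label{s:cbo}

For a loss $L$ and a probability measure $f$ on $\V$, the Gibbs measure and the consensus point are
\[
f^\alpha(dv)=\frac{e^{-\alpha L(v)}f(dv)}{\int e^{-\alpha L}\,df},\qquad m_L^\alpha[f]=\int v\,f^\alpha(dv).
\]
The drift $\lambda$, noise strength $\sigma$ and step size $\tau$ of \cite{BH} enter only through
\[
a=\lambda\tau\in(0,1],\qquad b=1-a,\qquad s=\sigma\sqrt\tau>0 .
\]
We number all CBO iterations consecutively, so that iteration $j$ belongs to the MPC step $n(j)=\lfloor j/\kb\rfloor$. Let $f_j$ be the empirical measure of the agents $U_j^1,\dots,U_j^N$, and let $m_j=m^\alpha_{L_{n(j)}}[f_j]$. With independent $\theta_j^i\sim\mathcal N(0,I_D)$, $j\ge0$, the update is
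\begin{equation}\label{e:cbo}
Y_{j+1}^i=bU_j^i+a\,m_j,\qquad U_{j+1}^i=\proj\big(Y_{j+1}^i+s\theta_{j+1}^i\big).
\end{equation}
We call the points $Y_j^i\in\V$ the \emph{centers}. Algorithm \ref{alg} gives the coupling with the state.

\begin{algorithm}
\caption{The MPC-CBO strategy of \cite{BH} with additive noise.}\label{alg}
\For{$n=0,1,2,\dots$}{
Perform \eqref{e:cbo} for $j=n\kb,\dots,(n+1)\kb-1$\;
Set $v_n=m^\alpha_{L_n}[f_{(n+1)\kb}]$ and let $u_n$ be its first block\;
Set $x_{n+1}=\Phi(x_n,u_n)$\;}
\end{algorithm}

The initial positions are arbitrary points of $\V$. Random positions independent of the noise are covered by conditioning. We also consider the \emph{start centered at} $Z_0\in\V$, defined by $Y_0^i=Z_0$ and $U_0^i=\proj(Z_0+s\theta_0^i)$. Since $|u_n-u_n^*|\le|v_n-v_n^*|$, it suffices to estimate the error of the plan.

\begin{remark}\label{r:meas}
Let $\F_j$ be generated by the noise up to index $j$, with $\F_{-1}$ trivial. Given $\F_{j-1}$, the centers $Y_j^i$ are known and the agents $U_j^i$ are independent. The loss $L_n$ is $\F_{n\kb}$-measurable. It is therefore known before the agents that produce $v_n$ are drawn. It does depend on $f_{n\kb}$, and for this reason Lemma \ref{l:shape} is proved for all losses simultaneously.
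\end{remark}

\section{Convergence analysis}\label{s:analysis}

The next two assumptions are required for all $n$, along every trajectory of \eqref{e:state} from $x_0$.

\begin{assumption}\label{a:loss}
There are $0<\mu\le\Lambda$ such that $L_n$ is differentiable and, for all $v,w\in\V$,
\begin{equation}\label{e:growth}
L_n(v)-L_n(v_n^*)\ge\mu|v-v_n^*|^2,\qquad L_n(w)\le L_n(v)+\langle\nabla L_n(v),w-v\rangle+\Lambda|w-v|^2 .
\end{equation}
\end{assumption}

We put $\kappa=\Lambda/\mu$ and measure suboptimality in units of length by
\[
\varphi_n(v):=\sqrt{(L_n(v)-L_n(v_n^*))/\mu}\ \ge\ |v-v_n^*| .
\]

\begin{assumption}\label{a:var}
There are $0<\Delta\le H$ such that $\varphi_n\le H$ and $\varphi_{n+1}\le\varphi_n+\Delta$ on $\V$.
\end{assumption}

It follows that $R\le2H$ and $|v_{n+1}^*-v_n^*|\le\varphi_{n+1}(v_n^*)\le\Delta$.

\begin{remark}
In \cite[Theorem 4.2]{BH}, $n_p=1$, $\Phi(x,u)=\Phi_s(x)+F_cu$ and $\mathcal X$ is bounded. Both assumptions then hold: $\mu$ and $\Lambda$ are the extreme eigenvalues of $F_c^\top F_c+\nu I$, $H$ is finite, and $\Delta=H$ is always admissible. A smaller $\Delta$ is admissible if $L_{n+1}-L_n$ is $\mu\Delta$-Lipschitz. Indeed, comparing its values at $v$ and $v_{n+1}^*$ gives $\varphi_{n+1}^2\le\varphi_n^2+\Delta\varphi_{n+1}$, hence $\varphi_{n+1}\le\varphi_n+\Delta$. The assumptions allow many local minima. For example, they hold for translates of the Rastrigin function with minimizers in $\V$.
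\end{remark}

From now on $c,C,A,N_0$ are positive constants that depend only on $D,\kappa,a$. The values of $c$ and $C$ may change between occurrences, and $A\ge256$ and $N_0\ge3$ are taken large enough. We first estimate one consensus point, and then follow the agents across sampling times.

\subsection{Convergence for a single MPC sub-problem}

In the first three statements, $L$ is a fixed loss satisfying \eqref{e:growth}, and we omit the index $n$. The following standard form of the Gibbs variational inequality replaces the quantitative Laplace principle of \cite{FKR,BH}.

\begin{lemma}\label{l:gibbs}
For every probability measure $f$ on $\V$ and every $\gamma\ge0$,
\[
|m_L^\alpha[f]-v^*|^2\le\int\varphi^2\,df^\alpha\le\gamma+\frac1{\mu\alpha}\log\frac1{f(\{\varphi^2\le\gamma\})}\,.
\]
\end{lemma}
\begin{proof}
The first bound follows from Jensen's inequality and $|v-v^*|\le\varphi(v)$. By Jensen's inequality again,
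\[
\exp\Big(\alpha\mu\int\varphi^2df^\alpha\Big)\le\int e^{\alpha\mu\varphi^2}df^\alpha=\Big(\int e^{-\alpha\mu\varphi^2}df\Big)^{-1}\le\frac{e^{\alpha\mu\gamma}}{f(\{\varphi^2\le\gamma\})}\,.\qedhere
\]
\end{proof}

At an active constraint the loss may grow linearly. The next lemma removes this term, and with it the Lagrange multipliers that appear in \cite{BH}.

\begin{lemma}\label{l:orthant}
For each $y\in\V$ there is a closed orthant $O\subset\R^D$ such that
\[
\varphi(\proj(y+\xi))^2\le\varphi(y)^2+\kappa|\xi|^2\qquad\text{for all }\xi\in O .
\]
If $|Y-v^*|\le\beta s$, $0<r\le s$ and $\theta\sim\mathcal N(0,I_D)$, then, with $\omega_D$ the volume of the unit ball,
\begin{equation}\label{e:p}
\PP\big(\varphi(\proj(Y+s\theta))^2\le\kappa r^2\big)\ge p_\beta(r):=\frac{\omega_D}{(8\pi)^{D/2}}\Big(\frac rs\Big)^De^{-(\beta+1)^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $O$ so that $\xi_l\,\partial_lL(y)\le0$ for all $l$ and all $\xi\in O$. Since $\V$ is a box, the components of $\proj(y+\xi)-y$ are $t_l\xi_l$ with $t_l\in[0,1]$. The linear term in \eqref{e:growth} is thus non-positive, which proves the first claim. Now take $y=v^*$. The set $v^*+\{\xi\in O:|\xi|\le r\}$ has volume $2^{-D}\omega_Dr^D$ and lies within distance $(\beta+1)s$ of $Y$. Integrating the Gaussian density over it gives \eqref{e:p}.
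\end{proof}

We use Chernoff's bound in the following form. If there are at least $N/4$ independent events, each of probability at least $p$, then at least $Np/8$ of them occur, except with probability at most $e^{-Np/32}$. For $\mu\alpha s^2\ge e$ we set
\begin{equation}\label{e:rate}
\Rate:=sN^{-1/D}+\sqrt{\frac{\log(\mu\alpha s^2)}{\mu\alpha}}\,.
\end{equation}

\begin{proposition}\label{p:one}
Let $m$ be the consensus point of the agents $\proj(Y^i+s\theta^i)$, $i\le N$. Suppose that the centers are deterministic and that at least $N/4$ of them are within $\beta s$ of $v^*$. For $0<r\le s$, with probability at least $1-e^{-Np_\beta(r)/32}$,
\begin{equation}\label{e:one}
|m-v^*|^2\le\kappa r^2+\frac1{\mu\alpha}\log\frac8{p_\beta(r)}\,.
\end{equation}
If $\mu\alpha s^2\ge e$, then $\E|m-v^*|\le C_\beta\Rate+Re^{-Np_\beta(s)/32}$, where $C_\beta$ depends only on $D,\kappa,\beta$.
\end{proposition}
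\begin{proof}
By \eqref{e:p} and Chernoff's bound, the set $\{\varphi^2\le\kappa r^2\}$ has empirical mass at least $p_\beta(r)/8$ with the stated probability. Lemma \ref{l:gibbs} gives \eqref{e:one}. Let $r_\alpha=(\mu\alpha)^{-1/2}\le s$. Since $p_\beta$ is increasing and $|m-v^*|\le R$, integrating the tail bound over $r\in[r_\alpha,s]$ yields
\[
\E|m-v^*|\le r_\alpha\sqrt{\log(8/p_\beta(r_\alpha))}+\sqrt\kappa\,r_\alpha+\sqrt\kappa\int_0^se^{-Np_\beta(r)/32}dr+Re^{-Np_\beta(s)/32}.
\]
The logarithm is at most $C_\beta\log(\mu\alpha s^2)$, and the integral is at most $C_\beta sN^{-1/D}$.
\end{proof}

This already extends the control estimate of \cite{BH} to finitely many agents and non-convex losses.

\begin{theorem}\label{t:single}
Let Assumption \ref{a:loss} hold, and let $\kb\ge1$, $s>0$ and the initial data be arbitrary. For $\ve>0$ and $\delta\in(0,1)$ put $p=p_{R/s}(\min\{s,\ve/\sqrt{2\kappa}\})$. If
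\[
\alpha\ge\frac2{\mu\ve^2}\log\frac8p,\qquad N\ge\frac{32}p\log\frac1\delta,
\]
then $\PP(|v_n-v_n^*|>\ve)\le\delta$ for every $n\ge0$.
\end{theorem}
\begin{proof}
Condition on $\F_{(n+1)\kb-1}$. By Remark \ref{r:meas}, \eqref{e:one} applies with $\beta=R/s$. Each of its two terms is at most $\ve^2/2$.
\end{proof}

\subsection{Uniform convergence with warm starts}

Theorem \ref{t:single} ignores where the agents are. Like the bound of \cite{FB}, it deteriorates exponentially as $s\to0$. To use small noise, we show that the agents follow a single sequence in $\V$,
\[
Z_{j+1}=bZ_j+a\,m_j ,
\]
and that this sequence follows the minimizer. This is a substitute for the Gaussian structure of the unconstrained mean-field models in \cite{BDP,FHKM}. For a centered start, $Z_0$ is given and we put $j_0=0$. Otherwise $Z_0$ is any point of $\V$, and $j_0$ is the first $j\ge1$ with $b^jR\le s$. We set
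\[
\ell=\min\big\{\sqrt{\log N},\,e^{a\kb/8}\big\},\qquad\rho=\frac{s\ell}2,\qquad K=\frac{\kb H}\Delta,\qquad r_0=\frac{40\Delta}a,\qquad B=1+\frac{2\sqrt D}a .
\]
For $N\ge3$ we have $s\le2\rho$. Moreover, $\ell=\sqrt{\log N}$ as soon as $\kb\ge(4/a)\log\log N$.

\begin{lemma}\label{l:shape}
Let $N\ge N_0$, $\mu\alpha s^2\ge A$ and $j\ge j_0$. Then $\E|U_j^i-Z_j|\le Cs$, and there is an event $\Omega_j$ of probability at least $1-\exp(-N^{2/3})$ on which the following hold.
\begin{enumerate}
\item[(a)] At least $N/4$ of the centers $Y_j^i$ are within $Bs$ of $Z_j$.
\item[(b)] For every loss satisfying \eqref{e:growth} and every $y\in\V$ with $|y-Z_j|\le\rho$,
\begin{equation}\label{e:ball}
\int\varphi^2\,df_j^\alpha\le\varphi(y)^2+\frac{|y-Z_j|^2}4+\frac{s^2}{32}\,.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $Y_{j+1}^i-Z_{j+1}=b(U_j^i-Z_j)$. Since the projection is non-expansive and $Z_j\in\V$, we also have $|U_j^i-Z_j|\le|Y_j^i-Z_j|+s|\theta_j^i|$. For $j\ge j_0$, iteration gives
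\[
|Y_j^i-Z_j|\le s+s\zeta^i,\qquad\zeta^i=\sum_{l=0}^{j-1}b^{j-l}|\theta_l^i| .
\]
The $\zeta^i$ are independent, with mean at most $\sqrt D/a$. This proves the moment bound. Each $\zeta^i$ is at most $2\sqrt D/a$ with probability at least $1/2$. By Hoeffding's inequality, (a) fails with probability at most $e^{-N/8}$.

Condition on $\F_{j-1}$ and suppose that (a) holds. Tile $\R^D$ by a grid of closed cubes of side $h=s/(16\sqrt{\kappa D})$. For a cube $Q$ let $d_Q$ be its distance from $Z_j$. For each center counted in (a), the point $Y_j^i+s\theta_j^i$ falls in $Q$ with probability at least
\[
p_Q=\Big(\frac h{\sqrt{2\pi}\,s}\Big)^D\exp\Big(-\frac12\big(d_Q/s+B+1\big)^2\Big).
\]
If $d_Q\le(t+1)s$ with $t\ge0$, then $p_Q\ge c_1e^{-t^2}$, where $c_1=(h/(\sqrt{2\pi}s))^De^{-(B+2)^2}$ depends only on $D,\kappa,a$. There are at most $C\ell^D$ cubes with $d_Q\le\rho+s$, and they satisfy $p_Q\ge c_1e^{-\ell^2/4}\ge c_1N^{-1/4}$. Let $\Omega_j$ be the event that (a) holds and each of these cubes receives at least $Np_Q/8$ points. By Chernoff's bound, for $N\ge N_0$,
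\[
\PP(\Omega_j^c)\le e^{-N/8}+C\ell^D\exp(-c_1N^{3/4}/32)\le\exp(-N^{2/3}).
\]

The definition of $\Omega_j$ does not involve the loss in (b). Given that loss and $y$, take the orthant $O$ of Lemma \ref{l:orthant}. The set $y+(O\cap[-2h,2h]^D)$ contains a grid cube $Q$, and lies within $2h\sqrt D=s/(8\sqrt\kappa)$ of $y$. In particular $d_Q\le|y-Z_j|+s$. On $\Omega_j$ we obtain
\[
f_j\big(\{\varphi^2\le\varphi(y)^2+s^2/64\}\big)\ge\frac{c_1}8\,e^{-|y-Z_j|^2/s^2}.
\]
Lemma \ref{l:gibbs} now gives \eqref{e:ball}, provided that $A\ge\max\{4,64\log(8/c_1)\}$.
\end{proof}

By \eqref{e:ball}, one iteration approximately minimizes the loss over a ball of radius $\rho$. We use this in three regimes.

\begin{assumption}\label{a:par}
The noise satisfies $s\ge32\Delta/(a\kb\ell)$, and one of the following holds.
\begin{enumerate}
\item[(C1)] Every $L_n$ is convex on $\V$, $\mu\alpha s^2\ge A$, and $N\ge N_0\log^2(eK)$.
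\item[(C2)] Every $L_n$ is convex on $\{v\in\V:|v-v_n^*|\le r_0\}$, $\mu\alpha s^2\ge A\log N$, and $N\ge N_0K^4$.
\item[(C3)] No convexity is assumed, $s\ge16\Delta/(a\ell)$, and $\alpha,N$ are as in (C2).
\end{enumerate}
\end{assumption}

Assumptions \ref{a:loss}--\ref{a:par} are in force for the rest of this section. The condition on $s$ in (C3) reads $\rho\ge8\Delta/a$. Under (C2) we therefore suppose, without loss of generality, that $\rho<8\Delta/a=r_0/5$. In all cases
\begin{equation}\label{e:sizes}
R/s\le2H/s\le K\ell,\qquad 1\le\kb\le K\le e^{\sqrt N},
\end{equation}
and $K\le N^{1/4}$ under (C2) and (C3).

In the next two lemmas, $\varphi$ and $v^*$ refer to the loss $L_{n(j)}$ used at iteration $j$. We write $q_j=(\int\varphi^2df_j^\alpha)^{1/2}$, so that $|m_j-v^*|\le q_j$.

\begin{lemma}\label{l:jensen}
Suppose that (C1) holds, or that (C2) holds and $\max\{|Z_j-v^*|,q_j\}\le r_0/2$. Then
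\begin{equation}\label{e:jensen}
\varphi(Z_{j+1})^2\le b\,\varphi(Z_j)^2+a\,q_j^2+as^2/32 .
\end{equation}
\end{lemma}
\begin{proof}
Under (C1) this is Jensen's inequality. Under (C2), let $W=\{v\in\V:|v-v^*|\le r_0\}$ and $w=f_j^\alpha(\{\varphi>r_0\})$. Some agent has $\varphi\le q_j\le r_0/2$. Since $r_0\ge2s$,
\[
w\le N\exp(-3\alpha\mu r_0^2/4)\le N^{-2}.
\]
Write $m_j=(1-w)m'+wm''$, where $m''\in\V$ and $m'$ is the mean of $f_j^\alpha$ conditioned on $\{\varphi\le r_0\}\subset W$. This conditioning does not increase the mean of $\varphi^2$, so convexity on $W$ gives $\varphi(m')\le q_j$. Hence $Z'=bZ_j+am'$ satisfies
\[
|Z'-v^*|\le r_0/2,\qquad\varphi(Z')^2\le b\,\varphi(Z_j)^2+a\,q_j^2 .
\]
Let $t=\min\{1,r_0/(2R)\}$, and note that $t\ge1/K$. The point $P=bZ_j+a(1-t)m'+atm''$ lies in $\V$ and within $r_0/2$ of $Z'$, hence in $W$. Moreover $Z_{j+1}=(1-w/t)Z'+(w/t)P$, with $w/t\le KN^{-2}\le1$. By convexity and \eqref{e:sizes},
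\[
\varphi(Z_{j+1})^2-\varphi(Z')^2\le KN^{-2}H^2\le s^2N^{-5/4}\log N\le as^2/32 .\qedhere
\]
\end{proof}

Let $\psi_n=\varphi_n$ under (C1) and (C2), and $\psi_n=|\cdot-v_n^*|$ under (C3). Define
\[
g_j=\psi_{n(j)}(Z_j),\qquad g_j^+=\psi_{n(j)}(Z_{j+1}).
\]
Then $g_{j+1}=g_j^+$ within an MPC step, and $g_{j+1}\le g_j^++\Delta$ when the step changes. The first estimate below is a contraction of the type found in \cite{FHKM,FB}. The second uses the standard comparison point for minimization over balls, see for example \cite{CJJ}.

\begin{lemma}\label{l:step}
Let $j\ge j_0$. On $\Omega_j$, if $g_j\le\rho$, then
\begin{equation}\label{e:near}
(g_j^+)^2\le(1-3a/4)\,g_j^2+as^2/16\le(1-a/4)^2\rho^2 .
\end{equation}
On $\Omega_j$, if $g_j>\rho$ and either (C1) holds, or (C2) holds and $g_j\le r_0/2$, then
\begin{equation}\label{e:far}
g_j^+\le g_j-a\rho/4 .
\end{equation}
\end{lemma}
\begin{proof}
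If $g_j\le\rho$, take $y=v^*$ in \eqref{e:ball} to get $q_j^2\le g_j^2/4+s^2/32\le\rho^2$. The first inequality in \eqref{e:near} follows from Lemma \ref{l:jensen} or, under (C3), from the convexity of the squared distance. The second follows from $s\le2\rho$ and $1-a/2\le(1-a/4)^2$.

If $g_j>\rho$, take $y=Z_j+(\rho/g_j)(v^*-Z_j)$. Then $|y-Z_j|\le\rho$, and convexity on the segment gives $\varphi(y)^2\le g_j^2-\rho g_j$. Hence $q_j^2\le g_j^2-\rho g_j+\rho^2/4+s^2/32\le g_j^2$. Lemma \ref{l:jensen} applies and gives
\[
(g_j^+)^2\le g_j^2-a\rho g_j+a\rho^2/2\le g_j^2-a\rho g_j/2\le(g_j-a\rho/4)^2 .\qedhere
\]
\end{proof}

We call step $n$ \emph{locked} if $g_{n\kb}\le\rho+\Delta$ under (C1) and (C2), or $g_{n\kb}\le\rho$ under (C3). We call it \emph{regular} if $n\kb\ge j_0$ and $\Omega_j$ holds for all its iterations $j$.

\begin{lemma}\label{l:keep}
If step $n$ is locked and regular, then step $n+1$ is locked and $|Z_{(n+1)\kb}-v_n^*|\le s$.
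\end{lemma}
\begin{proof}
Under (C3), \eqref{e:near} gives $g_j^+\le\rho-\Delta$ at every iteration of the step, so the next step is locked. Under (C1) and (C2), the condition on $s$ gives $\lceil\kb/2\rceil a\rho/4\ge2\Delta$. By Lemma \ref{l:step}, $\varphi_n(Z_j)$ is at most $\max\{g_{n\kb}-2\Delta,\rho\}$ after $\lceil\kb/2\rceil$ iterations, and it stays so until the step ends. Therefore
\begin{equation}\label{e:macro}
g_{(n+1)\kb}\le\max\{g_{n\kb}-\Delta,\ \rho+\Delta\}.
\end{equation}
This holds for every regular step under (C1), and for every regular step with $g_{n\kb}\le r_0/2$ under (C2). The latter includes locked steps, because $\rho+\Delta\le9\Delta/a$. So step $n+1$ is locked.

In all three cases, \eqref{e:near} applies to the last $\lfloor\kb/2\rfloor\ge(\kb-1)/2$ iterations. As $\rho^2\le s^2e^{a\kb/4}/4$,
\[
|Z_{(n+1)\kb}-v_n^*|^2\le e^{-3a(\kb-1)/8}\rho^2+\frac{s^2}{12}\le\Big(\frac{e^{1/4}}4+\frac1{12}\Big)s^2\le s^2 .\qedhere
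\]
\end{proof}

On an infinite time interval some steps are not regular, and the agents may then be trapped in a local minimum. We show that they recover on a time scale much shorter than $\exp(N^{2/3})$.

\begin{lemma}\label{l:recover}
There is an integer $n_1\le\exp(C\sqrt N\log^2N)$ with the following property. For every $n$, outside an event of probability at most $e^{-N}$, if steps $n,\dots,n+n_1-1$ are regular, then step $n+n_1$ is locked. Under (C1) one can take $n_1=\lceil H/\Delta\rceil$.
\end{lemma}
\begin{proof}
Under (C1), iterate \eqref{e:macro} from $g_{n\kb}\le H$, and use \eqref{e:sizes} to bound $n_1$.

Assume (C2) or (C3). Call iteration $j\ge1$ a \emph{hit} if $\varphi_{n(j-1)}(U_j^1)\le s/16$. The loss in this definition is $\F_{j-1}$-measurable. By \eqref{e:p} and \eqref{e:sizes}, the conditional probability of a hit given $\F_{j-1}$ is at least
\[
p:=p_{R/s}\big(s/(16\sqrt\kappa)\big)\ge\exp(-C\sqrt N\log N).
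\]
At a hit, $\varphi_{n(j)}(U_j^1)\le\Delta+s/16$. Lemma \ref{l:gibbs}, with mass $1/N$ and $A\ge256$, gives $q_j\le\Delta+s/8\le\Delta+\rho/4$. Thus $\delta_j=|Z_j-v^*_{n(j)}|$ satisfies $\delta_{j+1}\le b\delta_j+a(\Delta+\rho/4)+\Delta$. Since $R/\Delta\le2N^{1/4}$, after $C\log N$ consecutive hits we have
\begin{equation}\label{e:hits}
\delta_j\le3\Delta/a+\rho/4,
\end{equation}
and this remains true while the hits continue.

Under (C3), \eqref{e:hits} gives $g_j\le\rho$. Regular steps preserve this bound by \eqref{e:near}, so the following steps are locked.

Under (C2), further hits have $\delta_j\le5\Delta/a$ and $q_j\le3\Delta/a$, so Lemma \ref{l:jensen} applies. Put $\hat g_j=\max\{g_j,6\Delta/a\}$. Then $q_j^2+s^2/32\le17(\Delta/a)^2\le\hat g_j^2/2$, and
\[
g_{j+1}\le(1-a/4)\hat g_j+\Delta\le(1-a/12)\hat g_j .
\]
Since $g_j\le H\le N^{1/4}\Delta$, another $C\log N$ hits give $g_j\le6\Delta/a$. If the steps are regular, Lemma \ref{l:step} shows that the next step starts with $g_j\le9\Delta/a$. By \eqref{e:macro}, the steps are locked after $\lceil9/a\rceil$ more, and they stay locked.

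It thus suffices to have one run of $J=\lceil C\log N\rceil$ hits. Consider $\lceil Np^{-J}\rceil$ consecutive blocks of $J$ iterations, starting at $n\kb+1$. Given the past, each block consists of hits with probability at least $p^J$. The probability that none does is at most $e^{-N}$. We take $n_1=J\lceil Np^{-J}\rceil+\lceil9/a\rceil+2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
There are constants $A,N_0,C$, depending only on $D,\kappa,a$, with the following property. Under Assumptions \ref{a:loss}--\ref{a:par}, there is $n_0$ such that Algorithm \ref{alg} satisfies, for all $n\ge n_0$,
\[
\E|v_n-v_n^*|\le C\Bigg(sN^{-1/D}+\sqrt{\frac{\log(\mu\alpha s^2)}{\mu\alpha}}\Bigg),\qquad \E\int|v-v_n^*|\,f_{(n+1)\kb}(dv)\le Cs .
\]
In particular, for $s=32\Delta/(a\kb\ell)$ and $\mu\alpha s^2\ge AN^{2/D}\log N$,
\begin{equation}\label{e:tuned}
\E|u_n-u_n^*|\le\frac{C\Delta}{\kb\,\ell\,N^{1/D}}\qquad\text{for all }n\ge n_0 .
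\end{equation}
For a start centered at $Z_0$ with $\varphi_0(Z_0)\le\Delta$, one can take $n_0=0$. For arbitrary initial data, one can take $n_0\le CH/\Delta$ under (C1), and $n_0\le\exp(C\sqrt N\log^2N)$ under (C2) or (C3).
\end{theorem}
\begin{proof}
Put $n_0=n_1+\lceil j_0/\kb\rceil$. By \eqref{e:sizes}, $R/s\le(H/\Delta)\kb e^{a\kb/8}$. Hence $\lceil j_0/\kb\rceil\le CH/\Delta$, and $n_0$ has the size stated for arbitrary data.

Let $n\ge n_0$ and $j=(n+1)\kb$. Let $G$ be the event that $|Z_j-v_n^*|\le s$ and that Lemma \ref{l:shape}(a) holds at $j$. By Lemmas \ref{l:keep} and \ref{l:recover}, $G$ occurs if $\Omega_{(n-n_1)\kb},\dots,\Omega_j$ occur and the exceptional event of Lemma \ref{l:recover} does not. For $N\ge N_0$, therefore,
\[
\PP(G^c)\le\big((n_1+1)\kb+1\big)\exp(-N^{2/3})+e^{-N}\le\exp(-N^{2/3}/2).
\]
For the centered start in the statement, $j_0=0$ and step $0$ is locked. The same bound then holds for $n<n_1$ too, by Lemma \ref{l:keep} and a union bound over $\Omega_0,\dots,\Omega_j$.

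The event $G$, the centers $Y_j^i$ and the loss $L_n$ are $\F_{j-1}$-measurable. On $G$ we apply Proposition \ref{p:one} conditionally, with $\beta=B+1$, and obtain
\[
\E|v_n-v_n^*|\le C\Rate+R\big(e^{-cN}+\exp(-N^{2/3}/2)\big).
\]
By \eqref{e:sizes}, $R\le se^{\sqrt N}\sqrt{\log N}$, so the last term is at most $sN^{-1/D}$ for $N\ge N_0$. This proves the first estimate. In the same way $\E|Z_j-v_n^*|\le2s$, and the moment bound of Lemma \ref{l:shape} gives the second. Finally, $(\log t)/t$ decreases for $t\ge e$. So $\mu\alpha s^2\ge AN^{2/D}\log N$ implies $\Rate\le CsN^{-1/D}$, and \eqref{e:tuned} follows.
\end{proof}

\begin{remark}[Computational cost]\label{r:cost}
For convex losses and $\ve\le\Delta$, take $\kb=\lceil C\Delta/\ve\rceil$, $s=32\Delta/(a\kb)$, $\alpha=A/(\mu s^2)$ and $N=\lceil N_0\log^2(eK)\rceil$. Both errors in Theorem \ref{t:main} are then at most $\ve$. This costs $O((\Delta/\ve)\log^2(eH/\ve))$ loss evaluations per sampling time, in place of the order $\ve^{-D}$ in Theorem \ref{t:single}. In the setting of \cite{BH} one may take $\Delta=H$, and every centered start then has $n_0=0$.
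\end{remark}

\begin{remark}[Closed loop]
Suppose that exact MPC is robustly stable, in the sense that functions $W_n\ge0$ satisfy $W_{n+1}(x_{n+1})\le\gamma W_n(x_n)+\Gamma|u_n-u_n^*|$ along all trajectories, with $0\le\gamma<1$. Taking expectations and using Theorem \ref{t:main} gives $\limsup_n\E W_n(x_n)\le C\Gamma\Rate/(1-\gamma)$.
\end{remark}

\section{Lower bounds}\label{s:lower}

We now test the sharpness of Theorem \ref{t:main} on a problem that satisfies the assumptions of \cite{BH}.

\subsection{Description of the test problem}

Let $n_p=1$, $\V=\mathcal U=[0,1]^D$, $\mathcal X=[0,\sqrt2]^D$, $\Phi(x,u)=u/\sqrt2$ and $\nu=1/2$. For a sequence $z_n\in\V$ set $x^{\rm ref}_{n+1}=\sqrt2z_n$. Then
\[
L_n(v)=|v-z_n|^2+|z_n|^2,\qquad v_n^*=z_n .
\]
Fix $\Delta\in(0,1]$. If $|z_{n+1}-z_n|\le\Delta$ for all $n$, Assumptions \ref{a:loss} and \ref{a:var} hold with $\mu=\Lambda=1$ and $H=\sqrt D$. For any given initial data, define the worst long-run error
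\[
\Err=\sup_{(z_n)}\ \limsup_{n\to\infty}\ \E|u_n-u_n^*|,
\]
where the supremum is over all such deterministic sequences. Let $\bar s=\min\{s,1\}$ and $\chi(t)=\sqrt{\log(e+t)/(e+t)}$. On $[0,\infty)$ the function $\chi$ is decreasing and at most $1$.

\subsection{Results}

Small noise limits the speed of the agents. Larger noise, through the projection, puts a positive fraction of them exactly on the boundary, where they attract the consensus point away from a nearby minimizer.

\begin{theorem}\label{t:lower}
There is $c=c(D,a)>0$ such that, for the test problem and all $N\ge2$, $\kb\ge1$ and $\alpha,s>0$,
\begin{equation}\label{e:lower}
\Err\ge c\,\bar s\,\big(N^{-1/D}+\chi(\alpha\bar s^2)\big).
\end{equation}
Moreover, $\Err\ge1/4$ whenever $s\le a\Delta/(16\kb\sqrt{\log N})$.
\end{theorem}
\begin{proof}
We write $[v]_l$ for the $l$-th component of $v$, and $e_1$ for the first unit vector.

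\emph{Step 1: the speed limit.} Let $h_j^+$ and $h_j^-$ be the largest and smallest of the numbers $[U_j^i]_1$, and let $M_j=\max_i|[\theta_j^i]_1|$. From \eqref{e:cbo},
\[
h_{j+1}^+\le h_j^++sM_{j+1},\qquad h_{j+1}^+-h_{j+1}^-\le b(h_j^+-h_j^-)+2sM_{j+1}.
\]
Also $\E M_j\le\sqrt{2\log(2N)}\le2\sqrt{\log N}$. Let $T=\lceil1/\Delta\rceil\le2/\Delta$. Since $[u_n]_1$ lies between $h^-_{(n+1)\kb}$ and $h^+_{(n+1)\kb}$,
\[
\limsup_n\E[u_{n+T}-u_n]_1\le2s\sqrt{\log N}\,\Big(T\kb+\frac2a\Big)\le\frac{8s\kb\sqrt{\log N}}{a\Delta}.
\]
Under the stated condition on $s$ this is at most $1/2$. Let $z_n$ travel periodically from $0$ to $e_1$ and back, in $T$ equal steps each way. Then $1\le2\Err+1/2$, which proves the last claim.

\emph{Step 2: reduction to independent agents.} To prove \eqref{e:lower} we may assume $\Err\le s$. We use constant sequences $z_n=z$. The agents then form a time-homogeneous Markov chain. From every state, all agents are projected onto $0$ with a probability bounded below. By Doeblin's theorem the chain converges in total variation to a stationary law. Under this law, the consensus point $m$ satisfies $\E|m-z|\le\Err\le s$, and
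\[
\E|Y^i-z|\le b\,\E|U^i-z|+as\le b\big(\E|Y^i-z|+s\sqrt D\big)+as .
\]
Hence $\E|Y^i-z|\le Bs$. By Markov's inequality, used twice, with probability at least $1/2$ at least $N/2$ centers are within $4Bs$ of $z$. We condition on such a configuration of centers, and call the corresponding agents \emph{near}. The agents are now independent, and it suffices to bound the conditional mean of $|m-z|$ from below. We use
\begin{equation}\label{e:m1}
[m]_1=\frac{\sum_i[U^i]_1e^{-\alpha|U^i-z|^2}}{\sum_ie^{-\alpha|U^i-z|^2}} .
\end{equation}

\emph{Step 3: the temperature term.} Let $\gamma=\bar s\sqrt\alpha$, and let $\gamma_0=\gamma_0(D,a)$ be large. Suppose first that $\gamma\ge\gamma_0$. Put $h=\alpha^{-1/2}$, $t=h\sqrt{(\log\gamma)/2}$ and $z=te_1$. For large $\gamma_0$ we have $h\le t\le\bar s/2$.

Each near agent is projected onto $0$ with probability at least $p_0=\PP([\theta]_1\le-4B-1)^D$. The number of agents at $0$ has mean at least $p_0N/2$ and is at most $N$. It is therefore at least $p_0N/4$ with probability at least $p_0/4$. In that case the denominator of \eqref{e:m1} is at least $p_0N\gamma^{-1/2}/4$.

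The variable $[U^i]_1$ has density at most $1/\bar s$ on $(0,1)$, and its atom at $1$ contributes at most $e^{-\alpha/4}\le4h^2$ to the mean of the $i$-th term of the numerator. So the numerator has mean at most
\[
N\Big(\frac1{\bar s}\int_0^\infty ye^{-\alpha(y-t)^2}dy+4h^2\Big)\le\frac{CNth}{\bar s}=\frac{CNt}\gamma .
\]
It exceeds $8/p_0$ times this bound with probability at most $p_0/8$. Thus, with probability at least $p_0/8$, we have $[m]_1\le Ct\gamma^{-1/2}$, which is at most $t/2$ for large $\gamma_0$. This gives $\Err\ge ct\ge c\bar s\chi(\gamma^2)$.

If $\gamma<\gamma_0$, take $z=0$. Each near agent falls in $[\bar s/2,\bar s]^D$ with probability at least $c$. For $s\le1$ this follows by integrating the density. For $s>1$ it happens whenever all components of $\theta^i$ exceed $1/2$. The denominator of \eqref{e:m1} is at most $N$, so $\E[m]_1\ge c\bar se^{-D\gamma_0^2}$. In both cases,
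\begin{equation}\label{e:temp}
\Err\ge c\bar s\,\chi(\alpha\bar s^2).
\end{equation}

\emph{Step 4: the sampling term.} Now put $t=\min\{1,sN^{-1/D}\}/8\ge\bar sN^{-1/D}/8$. If $2\alpha t^2\le\log(6N)$, then $\alpha\bar s^2\le32N^{2/D}\log(6N)$. Hence $\chi(\alpha\bar s^2)\ge cN^{-1/D}$, and \eqref{e:lower} follows from \eqref{e:temp}.

Suppose that $2\alpha t^2>\log(6N)$. Let $k$ be the smallest positive integer with $N(8t/s)^k\le1$. Then $k\le D$ and $N(8t/s)^{k-1}\ge1$. Choose $[z]_1=t$, $[z]_l=1/2$ for $2\le l\le k$, and $[z]_l=0$ for $l>k$. Consider the disjoint sets
\[
S_0=\{v\in\V:[v]_1=0,\ |v-z|^2\le2t^2\},\qquad S_1=\{v\in\V:[v]_1>0,\ |v-z|<2t\}.
\]
On $S_1$, the first $k$ components lie in subintervals of $(0,1)$ of length at most $4t$. Each agent thus falls in $S_1$ with probability at most $(2t/s)^k\le1/(4N)$. So $S_1$ contains no agent with probability at least $3/4$.

An agent falls in $S_0$ if its components $2,\dots,k$ are within $t/\sqrt D$ of $1/2$ and all others are projected onto $0$. Since $t\le s$, a near agent does so with probability at least $c(t/s)^{k-1}\ge c/N$. Conditioning on the absence of agents in $S_1$ preserves independence and does not decrease these probabilities. Hence, with probability at least $c$, there is an agent in $S_0$ and none in $S_1$.

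On this event the denominator of \eqref{e:m1} is at least $e^{-2\alpha t^2}$. Every agent with $[U^i]_1>0$ has $|U^i-z|\ge2t$, and so $[U^i]_1\le\frac32|U^i-z|$. The function $ye^{-\alpha y^2}$ decreases for $y\ge2t$. Therefore
\[
[m]_1\le3Nt\,e^{-4\alpha t^2}e^{2\alpha t^2}\le t/2 .
\]
This gives $\Err\ge ct\ge c\bar sN^{-1/D}$. Together with \eqref{e:temp}, it proves \eqref{e:lower}.
\end{proof}

\begin{corollary}\label{c:law}
For the test problem, let $N\ge N_0\log^2(e\sqrt D\,\kb/\Delta)$ and $\kb\ge(4/a)\log\log N$. Then, with constants depending only on $D$ and $a$,
\[
\frac{c\,\Delta}{\kb\,N^{1/D}\sqrt{\log N}}\ \le\ \inf_{\alpha,s>0}\Err\ \le\ \frac{C\,\Delta}{\kb\,N^{1/D}\sqrt{\log N}}\,.
\]
The lower bound holds for all $N\ge2$ and $\kb\ge1$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{e:tuned} under (C1), with $\ell=\sqrt{\log N}$. For the lower bound let $s_*=a\Delta/(16\kb\sqrt{\log N})\le1$. If $s\le s_*$, then $\Err\ge1/4\ge s_*/4$. Otherwise $\bar s\ge s_*$, and \eqref{e:lower} gives $\Err\ge cs_*N^{-1/D}$.
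\end{proof}

\begin{remark}
At fixed $s$ and for small $\ve$, \eqref{e:lower} shows that $\Err\le\ve$ requires both $\alpha\gtrsim\ve^{-2}\log(1/\ve)$ and $N\gtrsim\ve^{-D}$, whatever $\kb$ is. Thus the order of $\alpha$ in \cite{BH} cannot be lowered for any number of agents. Attaining the mean-field accuracy at fixed noise also takes at least of the order of $\ve^{-D}$ agents. If $s$ is tuned and $D\ge2$, Corollary \ref{c:law} still forces $N\kb\gtrsim\Delta/\ve$. The cost in Remark \ref{r:cost} is therefore optimal for this algorithm up to logarithms.
\end{remark}

\section{Conclusion}

We have bounded the error of the MPC-CBO strategy with finitely many agents, projection and warm starts, uniformly in time after a transient. The losses were assumed smooth and bounded, with quadratic growth. Under Assumption \ref{a:par}, with $s\le1$ and $\kb\ge(4/a)\log\log N$, the bound has the correct worst-case order in $N$, $\alpha$ and $s$. After tuning, the error is inversely proportional to the number of iterations, while additional agents reduce it only by the factor $N^{1/D}\sqrt{\log N}$.

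Several questions remain. For $\kb<(4/a)\log\log N$, the tuned upper and lower bounds differ by a factor of at most $C\sqrt{\log N}$. Our threshold $N_0$ is at least exponential in $D$, and we do not claim that the conditions on $N$ are necessary. Finally, the lower bounds concern constant additive noise at fixed $a$. They do not apply to noise that adapts to the spread of the agents, such as the one used in the experiments of \cite{BH}.

\end{document}
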